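# Symmetric isogeometric operators with a degree-independent number of quadrature nodes per unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tensor-product splines of order $p$ with $N$ unknowns in $d$ dimensions, a matrix-free product with Gauss quadrature costs $p^{d+1}N$ operations. Weighted quadrature costs $pN$, but gives up symmetry and positivity. We obtain the advantages of both by projecting onto polynomials on macro-elements before integrating. The method uses at most $2^dN$ nodes and preserves symmetry. For pointwise elliptic coefficients it is coercive on arbitrary knot vectors, and it has the accuracy of the Galerkin method for smooth data, with constants independent of $p$. A product costs $O(pN)$ operations. A variant needs only $O(N\log^2p)$ operations in exact arithmetic, after a univariate precomputation. We also prove that ordinary quadrature cannot achieve this. On certain quasi-uniform knot vectors, a tensor-product rule with positive, evenly distributed weights needs asymptotically at least $((p-1)/8)^dN$ nodes to converge with optimal order, for every $p\ge4$.

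## 1. Introduction

Isogeometric Analysis [12] discretizes partial differential equations with the spline spaces of computer aided design. Smooth splines of high degree are very accurate per unknown, but their Galerkin integrals are expensive. Let $N$ be the number of unknowns, $p$ the order (degree + 1) and $d$ the dimension. The system matrix has of the order of $p^dN$ non-zero entries, so for large $p$ one wants to apply it without forming it. Four approaches to reducing the cost are relevant here.

*Sum factorization* exploits the tensor-product structure of the basis and of the quadrature rule [1]. Bressan and Takacs [5] applied it on macro-elements of $p^d$ elements. With Gauss quadrature, they obtained the cost $p^{d+2}N$ for assembling and $p^{d+1}N$ for a matrix-free product. The gain of the matrix-free approach is limited by the $p^dN$ quadrature nodes.

*Weighted quadrature*, due to Calabrò, Sangalli and Tani [7], uses about $2^dN$ nodes for maximally smooth splines, with weights that depend on the test function. Assembling costs $p^{d+1}N$ and a product costs $pN$ [18]. As stressed in [5], the matrix is not symmetric and the error analysis is delicate. Positivity can fail as well, see Note 3.

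*Reduced quadrature* keeps the same weights for all test functions. Rules based on exactness for spline spaces save a factor independent of $p$ [10, 13]. Rules with still fewer nodes have been proposed and tested [22]. We know of no lower bound on the number of nodes that optimal convergence, as opposed to exactness, requires.

*Approximation of the coefficient* by a spline gives a symmetric matrix that can be assembled at cost $p^{d+1}N$ [15]. Applying the assembled matrix costs $p^dN$. Low rank approximations [14, 16] reduce this to $pN$ times a rank that depends on the geometry and on the accuracy.

We introduce a *projected quadrature* and prove the following results.

1. The method uses at most $2^dN$ nodes and preserves symmetry. Under the pointwise ellipticity condition (2), it is coercive for all orders and knot vectors, without smoothness assumptions or a restriction on the mesh size (Theorem 2).
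2. Under the same condition, its error is bounded by the Galerkin error plus terms that are of order $h^p$ for smooth data and solutions. The constants do not depend on $p$ or on the knots. The doubled convergence order for smooth functionals is retained (Theorem 5).
3. With dense univariate matrices, a product costs $O(pN)$ and assembling costs $O(p^{d+1}N)$ (Theorem 8). A variant that also satisfies 1 and 2 can be applied with $O(N\log^2p)$ exact arithmetic operations, after a precomputation that depends only on the univariate knot vectors (Theorem 11). This is optimal up to the logarithms.
4. Ordinary quadrature has an order barrier. On knot vectors with two alternating element lengths of irrational ratio, consider tensor-product rules with positive, evenly distributed weights and on average $k$ nodes per element and direction. Their order of convergence in $H^1$ is less than $8k+1$, however large $p$ is (Theorem 12).

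To our knowledge, no earlier method for general variable coefficients and knots combines 1 and 2, or reduces the cost of a product below $pN$ while keeping the optimal order.

The macro-elements are taken from [5]. Splitting a bilinear form into a projected part and a stabilization is the basic idea of the virtual element method [3, 4]. Talischi and Paulino [20] used it to repair quadrature errors on polygonal elements. Hillman, Chen and Bazilevs [11] restored consistency in Isogeometric Analysis by modifying the gradients of the test functions. What makes projection efficient here is its scale: on $p^d$ elements, the splines and the polynomials both have dimension $O(p^d)$. The almost linear variant also relies on the wavelet isometry [9], on spectral sparsification [2] and on fast polynomial arithmetic [6, 8].

Section 2 fixes the setting, and Section 3 defines and analyzes the method. Sections 4 and 5 contain the two algorithms, and Section 6 their set-up costs. The barrier is proved in Section 7. Section 8 gives conclusions.

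## 2. Bilinear forms and macro-elements

We work on $[0,1]^d$ and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Fix $r\ge0$. Let $\mathcal Ju=(\partial^\theta u)_{|\theta|\le r}$, so that $\|u\|_r=\|\mathcal Ju\|$ is the norm of $H^r$. On a closed subspace $V\subseteq H^r$ we consider the problem of finding $u\in V$ with
$$
a(u,v):=(\mathcal F\,\mathcal Ju,\mathcal Jv)=(f,v)\qquad\text{for all }v\in V. \tag{1}
$$
The matrix function $\mathcal F=(\mathcal F_{\eta\theta})$ and the function $f$ are measurable, bounded and defined everywhere. We denote by $\|\cdot\|_\infty$ the supremum of the spectral norm and put $\beta=\|\mathcal F\|_\infty$.

We assume *pointwise ellipticity*: there are $\alpha>0$ and a constant symmetric positive semidefinite matrix $\mathcal F_0$ such that
$$
\xi^\top\mathcal F(\mathbf x)\xi\ge\xi^\top\mathcal F_0\xi\quad\text{for all }\mathbf x,\xi,\qquad
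(\mathcal F_0\mathcal Jv,\mathcal Jv)\ge\alpha\|v\|_r^2\quad\text{for all }v\in V. \tag{2}
$$

**Example 1 (Diffusion and reaction).** Pulling back $-\nabla\cdot(K\nabla u)+cu$ by a regular parametrization with Jacobian $J$ gives $r=1$ and $\mathcal F=|\det J|\operatorname{diag}(c,J^{-1}KJ^{-\top})$. Let $K$ be uniformly positive definite. Then (2) holds if $\inf c>0$, and also if $c\ge0$ and $V=H^1_0$. Mass matrices are the case $r=0$.

Let $\Phi=\Phi_1\otimes\dots\otimes\Phi_d$ be a B-spline basis of order $p\ge\max\{2,r+1\}$ on open knot vectors. The interior knots are arbitrary, with multiplicities at most $p-r$. We put $N_\delta=\#\Phi_\delta$, $N=\prod_\delta N_\delta$ and $V_h=V\cap\operatorname{span}\Phi$. The largest knot span is $h$.

In each direction, we traverse the interior knots from left to right and count them with multiplicity. Whenever the count reaches or exceeds $p$, we cut at the current breakpoint and reset the count. Each resulting *macro-interval* has at most $p-1$ knots in its interior. Hence its length is at most $ph$, and at most $2p-1$ B-splines are active on it. There are $N_\delta-p$ interior knots and each cut uses at least $p$ of them, so there are at most $N_\delta/p$ macro-intervals.

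The products $\mathcal D=I_1\times\dots\times I_d$ of macro-intervals are the *macro-elements*. They form a partition $\mathcal P$ with
$$
\#\mathcal P\le N/p^d. \tag{3}
$$
We denote by $\mathbb P_k$ the functions that are, on each macro-element, polynomials of degree less than $k$ in each variable. The same symbol is used for vector and matrix functions. Unless stated otherwise, the constant in $\lesssim$ depends only on $d$, $r$, $\alpha$ and $\beta$.

**Note 1.** If the geometry or the data are not smooth across $k_\delta$ breakpoints in direction $\delta$, we cut there too. The node and operation counts below then hold with $N_\delta+pk_\delta$ in place of $N_\delta$.

## 3. Projected quadrature

### 3.1. Formulation of the method

On every macro-interval we take the Gauss rule with $2p$ nodes. The tensor product of these rules is
$$
Q(g)=\sum_{\mathbf x\in\mathbb X}\omega(\mathbf x)g(\mathbf x),\qquad \#\mathbb X\le 2^dN.
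$$
It has positive weights and is exact on $\mathbb P_{4p}$. It ignores the knots inside the macro-elements, so we do not apply it to the splines themselves.

Let $\Pi$ be the $L^2$ projection onto $\mathbb P_{2p}$ and let $\Pi^\perp=\mathrm{Id}-\Pi$. Let $\bar{\mathcal F}$ be the piecewise constant function whose value on $\mathcal D$ is the $\omega$-weighted mean of $\mathcal F$ over $\mathbb X\cap\mathcal D$. Finally, let $S$ be a self-adjoint operator on $L^2$ that acts on each macro-element separately and satisfies
$$
\|S-\mathrm{Id}\|\le\varepsilon\le\tfrac12. \tag{4}
$$
The *basic method* has $S=\mathrm{Id}$ and $\varepsilon=0$. A different $S$ is needed only in Section 5. The operators $\Pi$ and $S$ act componentwise, so they commute with multiplication by $\bar{\mathcal F}$.

For vector functions $g,w\in L^2$ we define
$$
b_{\mathcal F}(g,w)=Q(\mathcal F\,\Pi g\cdot\Pi w)+(\bar{\mathcal F}S\,\Pi^\perp g,\Pi^\perp w). \tag{5}
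$$
This expression is linear in $\mathcal F$ and uses only the values of $\mathcal F$ on $\mathbb X$. The discrete problem is to find $u_h\in V_h$ with
$$
\mathtt a(u_h,v):=b_{\mathcal F}(\mathcal Ju_h,\mathcal Jv)=Q(f\,\Pi v)\qquad\text{for all }v\in V_h. \tag{6}
$$
The matrix of $\mathtt a$ in the basis $\Phi$ is denoted by $\mathtt A$.

### 3.2. Stability

**Theorem 2.** *If $\mathcal F$ is symmetric, so is $\mathtt a$. If (2) holds, then for all $u,v\in V$*
$$
\mathtt a(v,v)\ge(1-\varepsilon)\alpha\|v\|_r^2,\qquad|\mathtt a(u,v)|\le(1+\varepsilon)\beta\|u\|_r\|v\|_r.
$$

*Proof.* Symmetry follows from (5). Exactness of $Q$ gives $Q(|\Pi g|^2)=\|\Pi g\|^2$. Hence the two terms in (5) are bounded by $\|\mathcal F\|_\infty\|\Pi g\|\|\Pi w\|$ and $(1+\varepsilon)\|\mathcal F\|_\infty\|\Pi^\perp g\|\|\Pi^\perp w\|$. By the Cauchy–Schwarz inequality, every bounded coefficient satisfies
$$
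|b_{\mathcal F}(g,w)|\le(1+\varepsilon)\|\mathcal F\|_\infty\|g\|\|w\|. \tag{7}
$$

The first inequality in (2) also holds for $\bar{\mathcal F}$, whose values are convex combinations of values of $\mathcal F$. For $w=g$, the second term in (5) equals $(\bar{\mathcal F}S^{1/2}\Pi^\perp g,S^{1/2}\Pi^\perp g)$. With $g_0=\mathcal F_0^{1/2}g$ we obtain
$$
b_{\mathcal F}(g,g)\ge\|\Pi g_0\|^2+(S\Pi^\perp g_0,\Pi^\perp g_0)\ge(1-\varepsilon)\|g_0\|^2.
$$
It remains to take $g=\mathcal Jv$ and to use (2). ∎

For symmetric $\mathcal F$, the basic method can therefore be solved by conjugate gradients. With the $H^r$ Gram matrix of the parameter domain as preconditioner, the condition number is at most $\beta/\alpha$.

**Note 3.** Theorem 2 has no counterpart for weighted quadrature. At a knot, the three active uniform cubic B-splines have the values $(1,4,1)/6$, and their weights in [7, Section 2] are $h(9,35,9)/105$. Take the spline with coefficients $(-39,20,-39)$. This node contributes $-2h/315$ times the coefficient to the quadratic form of the mass matrix. The form is thus negative for a positive coefficient that is large enough at this node compared with the others.

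### 3.3. Error analysis

Let $P$ be the $L^2$ projection onto $\mathbb P_p$ and let $P^\perp=\mathrm{Id}-P$. We put
$$
E_k(g)=\inf_{q\in\mathbb P_k}\|g-q\|_\infty,\qquad
\gamma=3\|\mathcal F-\bar{\mathcal F}\|_\infty+\varepsilon\beta\le7\beta,
$$
and we study the error $e_{\mathcal F}(g,w)=b_{\mathcal F}(g,w)-(\mathcal Fg,w)$.

**Lemma 4.** *For all $g,w\in L^2$, we have $|e_{\mathcal F}(g,w)|\le\gamma\|g\|\|w\|$ and*
$$
|e_{\mathcal F}(g,w)|\le\gamma\|P^\perp g\|\|P^\perp w\|
+3E_p(\mathcal F)\big(\|g\|\|P^\perp w\|+\|P^\perp g\|\|w\|\big)
+3E_{2p}(\mathcal F)\|g\|\|w\|. \tag{8}
$$
*Moreover, $|Q(f\,\Pi v)-(f,v)|\le2E_{2p}(f)\|v\|$.*

*Proof.* By (7), every bounded coefficient $\mathcal G$ satisfies
$$
|e_{\mathcal G}(g,w)|\le3\|\mathcal G\|_\infty\|g\|\|w\|. \tag{9}
$$
Exactness of $Q$ and orthogonality give $e_{\bar{\mathcal F}}(g,w)=(\bar{\mathcal F}(S-\mathrm{Id})\Pi^\perp g,\Pi^\perp w)$. Writing $e_{\mathcal F}=e_{\mathcal F-\bar{\mathcal F}}+e_{\bar{\mathcal F}}$ proves the first claim.

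Let $\mathcal G,q\in\mathbb P_p$. Then $\Pi^\perp q=0$ and $\mathcal Gq\in\mathbb P_{2p}$, so for every $w\in L^2$
$$
b_{\mathcal G}(q,w)=Q(\mathcal Gq\cdot\Pi w)=(\mathcal Gq,\Pi w)=(\mathcal Gq,w).
$$
Thus $e_{\mathcal G}(q,w)=0$, and in the same way $e_{\mathcal G}(w,q)=0$. If both arguments lie in $\mathbb P_p$, then $e_{\mathcal G}$ vanishes even for $\mathcal G\in\mathbb P_{2p}$, because $Q$ is exact on $\mathbb P_{4p}$.

Now expand $e_{\mathcal F}(Pg+P^\perp g,Pw+P^\perp w)$ into four terms. The first claim bounds $e_{\mathcal F}(P^\perp g,P^\perp w)$. In the two mixed terms we may subtract any $\mathcal G\in\mathbb P_p$ from $\mathcal F$, and in $e_{\mathcal F}(Pg,Pw)$ any $\mathcal G\in\mathbb P_{2p}$. Then (9) yields (8).

Finally, $Q(q\,\Pi v)=(q,v)$ for $q\in\mathbb P_{2p}$. Both $|Q((f-q)\Pi v)|$ and $|(f-q,v)|$ are at most $\|f-q\|_\infty\|v\|$. ∎

Let $u_h^*\in V_h$ be the Galerkin solution with exact integration. For $z\in V$, define
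$$
\kappa(z)=\|P^\perp\mathcal Jz\|+E_p(\mathcal F)\|z\|_r,\qquad
\Delta(z)=\inf_{v\in V_h}\|z-v\|_r+\kappa(z).
$$

**Theorem 5.** *Assume (2) and (4). The solutions of (1) and (6) satisfy*
$$
\|u_h-u_h^*\|_r\lesssim\gamma\|u-u_h^*\|_r+\kappa(u)+E_{2p}(f), \tag{10}
$$
$$
\|u-u_h\|_r\lesssim\Delta(u)+E_{2p}(f), \tag{11}
$$
*and, for every $z\in V$,*
$$
|a(u-u_h,z)|\lesssim\Delta(u)\Delta(z)+\big(E_{2p}(\mathcal F)\|u\|_r+E_{2p}(f)\big)\|z\|_r. \tag{12}
$$

*Proof.* Let $v=u_h-u_h^*$. Theorem 2 and the two discrete equations give
$$
\tfrac\alpha2\|v\|_r^2\le\mathtt a(v,v)=Q(f\,\Pi v)-(f,v)-e_{\mathcal F}(\mathcal Ju_h^*,\mathcal Jv).
$$
We have $\|u_h^*\|_r\le(\beta/\alpha)\|u\|_r$ and $\|P^\perp\mathcal Ju_h^*\|\le\|u-u_h^*\|_r+\|P^\perp\mathcal Ju\|$. Since $E_{2p}\le E_p$, Lemma 4 gives (10). Céa's lemma then gives (11).

Let $z_h$ be the $H^r$-orthogonal projection of $z$ onto $V_h$. Then
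$$
a(u-u_h,z)=a(u-u_h,z-z_h)+\big[(f,z_h)-Q(f\,\Pi z_h)\big]+e_{\mathcal F}(\mathcal Ju_h,\mathcal Jz_h).
$$
Note that $\Delta(z)\lesssim\|z\|_r$ for all $z\in V$. The first two terms are therefore bounded by the right-hand side of (12), by (11) and Lemma 4. For the third term, put $g=\mathcal Ju_h$ and $w=\mathcal Jz_h$. By (11) and the choice of $z_h$,
$$
\|g\|\lesssim\|u\|_r+E_{2p}(f),\qquad \|P^\perp g\|+E_p(\mathcal F)\|g\|\lesssim\Delta(u)+E_{2p}(f),
$$
$$
\|w\|\le\|z\|_r,\qquad \|P^\perp w\|+E_p(\mathcal F)\|w\|\le\Delta(z).
$$
Inserting these bounds into (8) proves (12). ∎

The macro-elements are up to $p$ times larger than the elements, but the degree of the polynomials compensates for this. We use two known estimates, for integers $1\le s\le k$.

- On an interval of length $H$, the $L^2$ distance of $g$ from the polynomials of order $k$ is at most $(\mathrm eH/4k)^s\|g^{(s)}\|$ [17, (2)].
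- On a box with sides at most $H$, the uniform distance of $g\in C^s$ from the tensor-product polynomials of order $k$ is at most $C(d,s)(H/k)^s|g|_{s,\infty}$. Here $|g|_{s,\infty}$ is the maximum of the derivatives of order $s$. This is Jackson's theorem [21, Chapter 5].

**Corollary 6.** *In addition to (2) and (4), let $1\le s\le p$, let $u\in H^{r+s}$, and let $\mathcal F$ and $f$ be of class $C^s$ on each closed macro-element. Put $B_s=\|u\|_{r+s}+|\mathcal F|_{s,\infty}\|u\|_r+|f|_{s,\infty}$. Then*
$$
\|u-u_h\|_r\le C\Big(\inf_{v\in V_h}\|u-v\|_r+h^sB_s\Big).
$$
*The basic method also satisfies*
$$
\|u_h-u_h^*\|_r\le C\big(ph\,|\mathcal F|_{1,\infty}\|u-u_h^*\|_r+h^sB_s\big).
$$
*The constant $C$ depends only on $d,r,s,\alpha,\beta$.*

*Proof.* The projection $P$ is a product of commuting univariate orthogonal projections $P_\delta$, so $\|P^\perp g\|\le\sum_\delta\|g-P_\delta g\|$. The two estimates above with $H\le ph$ give $\kappa(u)+E_{2p}(f)\le Ch^sB_s$. For $\varepsilon=0$ we have $\gamma\lesssim ph|\mathcal F|_{1,\infty}$. Now apply (11) and (10). ∎

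The optimal order of the Galerkin error is $h^{p-r}$. For $r\ge1$ and smooth problems, the basic method thus differs from the Galerkin solution by a term of higher order. For fixed $p$ and smooth data, the last term in (12) is $O(h^{2p})$. So the usual duality estimates carry over, including the order $2(p-r)$ for functionals with a smooth dual solution.

**Note 7.** Suppose that $a$ is coercive with constant $\alpha$, but (2) fails. Lemma 4 still gives $\mathtt a(v,v)\ge(\alpha-\gamma)\|v\|_r^2$. Hence Theorem 5 and Corollary 6 remain true as soon as $\gamma\le\alpha/2$.

## 4. Sum factorization for projected quadrature

### 4.1. Formulation of the algorithm

For $S=\mathrm{Id}$, orthogonality turns (5) into
$$
\mathtt a(u,v)=Q\big((\mathcal F-\bar{\mathcal F})\,\Pi\mathcal Ju\cdot\Pi\mathcal Jv\big)+(\bar{\mathcal F}\mathcal Ju,\mathcal Jv).
$$
Let $I$ be a macro-interval with Gauss nodes $x$, active B-splines $\phi_n$ and univariate projection $\Pi_I$. For $0\le i,j\le r$ we store the matrices
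$$
B_I^{j}=\big[(\Pi_I\phi_n^{(j)})(x)\big]_{x,n},\qquad
G_I^{i,j}=\Big[\int_I\phi_m^{(i)}\phi_n^{(j)}\Big]_{m,n}.
$$
They have at most $2p$ rows and columns. For $\mathcal D=I_1\times\dots\times I_d$, let $B_{\mathcal D}^\theta=\bigotimes_\delta B_{I_\delta}^{\theta_\delta}$ and $G_{\mathcal D}^{\eta,\theta}=\bigotimes_\delta G_{I_\delta}^{\eta_\delta,\theta_\delta}$. On $\mathcal D$, the projection $\Pi$ is the tensor product of the $\Pi_{I_\delta}$. So the contribution of $\mathcal D$ to $\mathtt A$ is
$$
\mathtt A_{\mathcal D}=\sum_{\theta,\eta}\Big[(B_{\mathcal D}^\eta)^\top\operatorname{diag}\big(\omega(\mathcal F_{\eta\theta}-\bar{\mathcal F}_{\eta\theta})\big)B_{\mathcal D}^\theta+\bar{\mathcal F}_{\eta\theta}\,G_{\mathcal D}^{\eta,\theta}\Big]. \tag{13}
$$
The first term is evaluated by the localized algorithms of [5], with the tables of B-spline values replaced by the matrices $B_I^j$. The second term is a Kronecker product.

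### 4.2. Complexity analysis

As in [5], we assume here that the univariate tables and the values of $\mathcal F$ on $\mathbb X$ are available. Their cost is discussed in Section 6.

**Theorem 8.** *For the basic method, a product $\mathtt A\mathbf u$ costs $\lesssim pN$ operations and needs $\lesssim N+p\sum_\delta N_\delta$ stored numbers. The matrix has at most $4^dp^dN$ non-zero entries and can be assembled with $\lesssim p^{d+1}N$ operations.*

*Proof.* A Kronecker product in (13) is applied one direction at a time. Each direction takes at most $(2p)^{d-1}$ univariate products of cost $\lesssim p^2$. Hence applying $\mathtt A_{\mathcal D}$ costs $\lesssim p^{d+1}$.

The matrix $\mathtt A_{\mathcal D}$ has at most $(2p)^{2d}$ entries. To assemble its first term, we sum over the nodes one direction at a time. After $i$ directions the array has at most $(2p)^{2i}(2p)^{d-i}$ entries, each a sum of $2p$ terms. The total cost is $\lesssim p^{2d+1}$, which also covers the second term.

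We multiply these counts by (3). The stored data are $\lesssim\#\mathbb X$ coefficient values and $\lesssim p^2$ numbers per macro-interval. ∎

## 5. Matrix-free application in almost linear time

The remaining factor $p$ comes from the dense univariate matrices. We show below that $B_I^j$ has a fast algorithm. We know of no comparable algorithm for the Gram matrices $G_I^{i,j}$ on arbitrary knots. However, (4) allows us to replace the $L^2$ inner product in the stabilization by an equivalent one, and we construct one that can be evaluated quickly. In this section $\varepsilon\in(0,\frac12]$ is fixed, and constants may depend on it.

### 5.1. Sampling the $L^2$ norm

After a translation, let $I=[0,b]$ be a macro-interval. Let $t$ run over its interior breakpoints, with multiplicities $\mu_t$, so that $\sum_t\mu_t<p$. Let $W_I$ be the space of real functions
$$
w(x)=q(x)+\sum_t\sum_{\nu<\mu_t+r}\lambda_{t,\nu}\,\partial_t^\nu(t-x)_+^{p-1},\qquad x\in I, \tag{14}
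$$
where $q$ is a polynomial of order $2p$. Here $\nu\le p-1$, and $\dim W_I\le(r+3)p$. The space contains the splines on $I$, their derivatives up to order $r$, and the range of $\Pi_I$.

For complex $z\notin I$, define
$$
\mathcal Cw(z)=\int_I\frac{w(x)}{(z-x)^{p+1}}\,dx.
$$

We use the following theorem of Batson, Spielman and Srivastava [2]. Given finitely many linear functionals $\ell_k$ on a real space of dimension $n$, and $0<\epsilon<1$, there are weights $s_k\ge0$, at most $\lceil n/\epsilon^2\rceil$ of them non-zero, such that
$$
(1-\epsilon)^2\sum_k\ell_k(w)^2\le\sum_ks_k\ell_k(w)^2\le(1+\epsilon)^2\sum_k\ell_k(w)^2\qquad\text{for all }w.
$$
The weights are found by a deterministic algorithm of polynomial cost.

**Lemma 9.** *There are $K\lesssim p$ points $z_k$ in the upper half-plane and numbers $c_k\in\mathbb C$ such that $T_Iw=\big(\operatorname{Re}(c_k\,\mathcal Cw(z_k))\big)_{k=1}^K$ satisfies*
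$$
\Big(1-\frac\varepsilon{2d}\Big)\|w\|^2\le|T_Iw|^2\le\Big(1+\frac\varepsilon{2d}\Big)\|w\|^2\qquad\text{for all }w\in W_I.
$$

*Proof.* Let $\hat w(\zeta)=\int_Iw(x)\mathrm e^{-\mathrm i\zeta x}dx$ and $z=\xi+\mathrm iy$ with $y>0$. Euler's integral for the gamma function gives
$$
\mathcal Cw(z)=\frac{(-\mathrm i)^{p+1}}{p!}\int_0^\infty\zeta^p\hat w(\zeta)\mathrm e^{\mathrm i\zeta z}\,d\zeta .
$$
By Plancherel's theorem,
$$
\int_{\mathbb R}|\mathcal Cw(\xi+\mathrm iy)|^2d\xi=\frac{2\pi}{p!^2}\int_0^\infty\zeta^{2p}|\hat w(\zeta)|^2\mathrm e^{-2\zeta y}\,d\zeta. \tag{15}
$$
We integrate against $y^{2p-1}$. Since $w$ is real, $\int_0^\infty|\hat w|^2=\pi\|w\|^2$, and we obtain
$$
\int_0^\infty\!\!\int_{\mathbb R}|\mathcal Cw(\xi+\mathrm iy)|^2y^{2p-1}\,d\xi\,dy=C_p\|w\|^2,\qquad C_p=\frac{\pi^2}{p\,4^p}\binom{2p}p. \tag{16}
$$
This is the isometry of the continuous wavelet transform [9].

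The integrand is continuous and $W_I$ has finite dimension. Hence some finite Riemann sum reproduces (16) up to a factor between $1-\epsilon$ and $1+\epsilon$ for all $w\in W_I$. Separating real and imaginary parts writes this sum, divided by $C_p$, as a sum of squares of functionals $\operatorname{Re}(c\,\mathcal Cw(z))$. We apply the quoted theorem to them, with $\epsilon$ a sufficiently small multiple of $\varepsilon/d$. ∎

On $\mathcal D=I_1\times\dots\times I_d$, put $W_{\mathcal D}=\bigotimes_\delta W_{I_\delta}$ and $T_{\mathcal D}=\bigotimes_\delta T_{I_\delta}$. We define
$$
S=T_{\mathcal D}^*T_{\mathcal D}\ \text{ on }W_{\mathcal D},\qquad S=\mathrm{Id}\ \text{ on its orthogonal complement in }L^2(\mathcal D). \tag{17}
$$
The spectrum of $S$ lies between $(1-\frac\varepsilon{2d})^d$ and $(1+\frac\varepsilon{2d})^d$, so (4) holds. A fixed tolerance $\varepsilon$ does not limit the order of convergence, because $S$ acts only on the range of $\Pi^\perp$.

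### 5.2. Complexity analysis

We call a linear map with $O(p)$ inputs and outputs *fast* if it can be evaluated by $O(p\log^2p)$ additions and multiplications by precomputed constants. A complex operation counts as a bounded number of real ones. The following maps are fast when all degrees are $O(p)$, see [8, Chapters 8–10] and [6, Chapter 13].

- **(F1)** Multiplication by a fixed polynomial, and hence by a fixed Toeplitz or Hankel matrix. For size $n$, the cost is $O(n\log n)$.
- **(F2)** The map from the coefficients of a polynomial $g$ to the values $g^{(\nu)}(z_k)$, $\nu<n_k$, at fixed points with $\sum_kn_k=O(p)$. Interpolation at fixed points is fast as well.
- **(F3)** The transpose of a fast map.

In particular, for a functional $\Lambda g=\sum_k\sum_{\nu<n_k}\lambda_{k,\nu}g^{(\nu)}(z_k)$, the map
$$
(\lambda_{k,\nu})\mapsto(\Lambda z^j)_{0\le j\le J},\qquad J=O(p), \tag{18}
$$
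is fast, since it is the transpose of a map in (F2).

**Lemma 10.** *Let $0\le j\le r$. The maps from the B-spline coefficients of a spline $v$ on $I$ to the values of $\Pi_Iv^{(j)}$ at the Gauss nodes, to $T_Iv^{(j)}$, and to $T_I\Pi_Iv^{(j)}$ are fast.*

*Proof.* We describe $w\in W_I$ by the monomial coefficients of $q$ and the numbers $\lambda_{t,\nu}$ in (14).

*Step 1: from B-spline coefficients to (14).* Let $\phi_1,\dots,\phi_n$ be the active B-splines, with knots $t_1\le\dots\le t_{n+p}$. In terms of divided differences,
$$
\phi_i(x)=(t_{i+p}-t_i)\,[t_i,\dots,t_{i+p}](\cdot-x)_+^{p-1}.
$$
For $v=\sum_iv_i\phi_i$, define the polynomials
$$
g_{i,k}(z)=\sum_{l=i}^kv_l(t_{l+p}-t_l)\prod_{e=i}^{l-1}(z-t_e)\prod_{e=l+1}^k(z-t_{e+p}).
$$
For $i\le l<k$ they satisfy
$$
g_{i,k}=g_{i,l}\prod_{e=l+1}^k(z-t_{e+p})+g_{l+1,k}\prod_{e=i}^l(z-t_e).
$$
Bisection and (F1) show that $g=g_{1,n}$ is obtained by a fast map.

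A factor $z-t_e$ removes the node $t_e$ from a divided difference. Therefore
$$
v(x)=[t_1,\dots,t_{n+p}]\big(g(\cdot)\,(\cdot-x)_+^{p-1}\big).
$$
This divided difference is a fixed functional $\psi\mapsto\sum_t\sum_{\nu<n_t}\rho_{t,\nu}\psi^{(\nu)}(t)/\nu!$, where $n_t$ is the multiplicity of $t$ among $t_1,\dots,t_{n+p}$. By Leibniz' rule,
$$
v(x)=\sum_t\sum_{\nu<n_t}\lambda_{t,\nu}\,\partial_t^\nu(t-x)_+^{p-1},\qquad
\lambda_{t,\nu}=\frac1{\nu!}\sum_{e<n_t-\nu}\rho_{t,\nu+e}\frac{g^{(e)}(t)}{e!}.
$$
These coefficients are obtained by (F2) and one Hankel product for each $t$.

The terms with $t\le0$ vanish on $I$. The terms with $t\ge b$ form the polynomial $q$, whose coefficients follow from the binomial formula and (18). The remaining terms have the form required in (14). Differentiation in $x$ differentiates $q$, shifts the index $\nu$ and changes the sign of $\lambda_{t,\nu}$. So the representation (14) of $v^{(j)}$ is obtained by a fast map.

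*Step 2: moments and projection.* For $w$ as in (14), let $\Lambda\psi=\sum\lambda_{t,\nu}\psi^{(\nu)}(t)$. The beta integral gives
$$
m_k:=\int_Iw(x)x^k\,dx=\int_Iq(x)x^k\,dx+\frac{(p-1)!\,k!}{(p+k)!}\,\Lambda z^{p+k}.
$$
By (F1) and (18), the first $O(p)$ moments are obtained by a fast map. Exactness of the Gauss rule yields
$$
\sum_x\omega(x)(\Pi_Iw)(x)\,x^k=m_k,\qquad0\le k<2p.
$$
Solving this system is the transpose of interpolation, so it is fast. This gives the values of $\Pi_Iw$. A further interpolation gives its monomial coefficients, that is, its representation (14).

*Step 3: the samples.* It remains to show that $w\mapsto(\mathcal Cw(z_k))_k$ is fast on $W_I$. Differentiating $((t-x)/(z-x))^p$ in $x$ shows that
$$
\int_0^t\frac{(t-x)^{p-1}}{(z-x)^{p+1}}\,dx=\frac{t^p}{p\,z^p(z-t)}.
$$
Thus the transform of the sum in (14) is a rational function. Its poles have order at most $p$ at $0$ and at most $\mu_t+r$ at $t$.

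Next, let $L(z)=\int_I(z-x)^{-1}dx=\log\frac z{z-b}$. The function $\int_Iq(x)(z-x)^{-1}dx-q(z)L(z)$ is a polynomial. Differentiate it $p$ times and put $\tilde q=(-1)^pq^{(p)}/p!$. We find that $\mathcal Cq-\tilde qL$ is rational, with poles of order at most $p$ at $0$ and $b$. Consequently,
$$
Z=D\cdot(\mathcal Cw-\tilde qL),\qquad\text{where }D(z)=z^p(z-b)^p\prod_t(z-t)^{\mu_t+r},
$$
is a polynomial. The polynomial $D$ does not depend on $w$ and has degree $O(p)$.

At infinity we have the expansion
$$
\mathcal Cw(z)=\sum_{k\ge0}\binom{p+k}km_kz^{-p-1-k}.
$$
So $Z$ is the polynomial part of $D\cdot\mathcal Cw$ minus the polynomial part of $\tilde q\cdot(DL)$. Only $O(p)$ terms of these series contribute. By Step 2 and (F1), the coefficients of $Z$ are obtained by a fast map. Finally,
$$
\mathcal Cw(z_k)=Z(z_k)/D(z_k)+\tilde q(z_k)L(z_k),
$$
which is evaluated by (F2). ∎

**Theorem 11.** *For every order and all knot vectors as in Section 2, the method (6) with the stabilization (17) satisfies (4). After a precomputation that depends only on the univariate knot vectors, and given the values of $\mathcal F$ on $\mathbb X$, a product $\mathtt A\mathbf u$ can be computed exactly with at most $C(d,r,\varepsilon)\,N\log^2p$ arithmetic operations.*

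*Proof.* We verified (4) after (17). Let $U_I^j$ and $\tilde U_I^j$ be the matrices of $v\mapsto T_Iv^{(j)}$ and $v\mapsto T_I\Pi_Iv^{(j)}$, and form their Kronecker products as in Section 4. By (5) and (17),
$$
\mathtt A_{\mathcal D}=\sum_{\theta,\eta}\Big[(B_{\mathcal D}^\eta)^\top\operatorname{diag}(\omega\mathcal F_{\eta\theta})B_{\mathcal D}^\theta+\bar{\mathcal F}_{\eta\theta}(U_{\mathcal D}^\eta-\tilde U_{\mathcal D}^\eta)^\top(U_{\mathcal D}^\theta-\tilde U_{\mathcal D}^\theta)\Big].
$$
Applying one Kronecker product, or its transpose, takes $O(p^{d-1})$ univariate products. These are fast by Lemma 10 and (F3). So applying $\mathtt A_{\mathcal D}$ costs $O(p^d\log^2p)$, and (3) completes the proof. ∎

## 6. Pre-assembling costs

Since $\mathbb X$ has at most $2N_\delta$ nodes in direction $\delta$, a geometry map in $\operatorname{span}\Phi$ and its derivatives can be evaluated on $\mathbb X$ at cost $O(pN)$ [5, Section 6].

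For the tables of Section 4, note that $\omega(x)(\Pi_Iw)(x)=\int_Iw\,L_x$, where $L_x$ is the Lagrange polynomial of the node $x$. All entries are therefore integrals of piecewise polynomials. Element-wise Gauss quadrature computes them exactly with at most $2p^2$ points per macro-interval and $O(p^2)$ operations per point. The total is $O(p^3\sum_\delta N_\delta)$, the same as for tabulating the B-splines for Gauss quadrature in [5].

The points in Lemma 9 can be found at a cost that is polynomial in $p$ and in the local mesh ratio. To see this, scale $I$ to $[0,1]$, let $h_I$ be the length of its shortest element, and let $\|w\|=1$. Let $\Gamma$ be the integrand in (16). The definition of $\mathcal C$ gives
$$
\Gamma\le\operatorname{dist}(z,I)^{-3},\qquad|\nabla\Gamma|\lesssim p\,y^{-4}.
$$
The inverse inequality on the elements gives $\|w\|_\infty\le2p\,h_I^{-1/2}$. As $w$ has $O(p^2)$ monotone pieces, $|\hat w(\zeta)|\lesssim p^3h_I^{-1/2}/\zeta$. Then (15) yields $\int\Gamma\,d\xi\lesssim p^6/h_I$ for every $y$.

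Hence a Riemann sum with spacing $\tau$ over $\{|\xi|<R,\ y_0<y<R\}$, where $R\ge2$, has an error
$$
\lesssim p^6y_0/h_I+1/R+pR^2\tau/y_0^4.
$$
Since $C_p\ge p^{-2}$, a number of points polynomial in $p$ and $1/h_I$ suffices as input for the algorithm of [2]. This work is done once per macro-interval and does not involve the geometry or the coefficients.

## 7. An order barrier for ordinary quadrature

### 7.1. Prerequisites and statement

We now show that a rule applied directly to the splines cannot have a degree-independent number of nodes per unknown. Fix $p\ge4$ and an irrational $\vartheta\in(0,1)$, and let
$$
\Xi=\mathbb Z\cup(\mathbb Z+\vartheta).
$$
Let $V_n$ be the tensor-product spline space of order $p$ with the simple interior knots $n^{-1}\Xi\cap(0,1)$ in each direction. These meshes are quasi-uniform, and $N_\delta=2n+p-1$.

Let $Q_n=Q_{n,1}\otimes\dots\otimes Q_{n,d}$ be rules with positive weights and node sets $\mathbb X_{n,\delta}\subset[0,1]$. We assume that the weights are *evenly distributed*: for some $\Lambda$ independent of $n$, each $Q_{n,\delta}$ gives each interval $[i/n,(i+1)/n]$ a total weight between $1/(\Lambda n)$ and $\Lambda/n$. No exactness is assumed, and $\Lambda$ may depend on $p$.

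Consider $-\nabla\cdot(K\nabla u)+u=f$ with homogeneous Neumann conditions. We say that the rules *have order $s$* if, for every smooth $K>0$ and every smooth solution $u$, there are $u_n\in V_n$ with
$$
Q_n(K\nabla u_n\cdot\nabla v+u_nv)=Q_n(fv)\quad\text{for all }v\in V_n,\qquad\|u-u_n\|_1=O(n^{-s}).
$$

**Theorem 12.** *Let $1\le s\le p-1$ be an integer. If tensor-product rules with positive, evenly distributed weights have order $s$ on the spaces $V_n$, then*
$$
\liminf_{n\to\infty}\frac{\#\mathbb X_{n,\delta}}{N_\delta}\ge\frac s8\qquad\text{for }\delta=1,\dots,d.
$$
*In particular, the optimal order $p-1$ requires asymptotically at least $((p-1)/8)^dN$ nodes.*

Element-wise Gauss quadrature is therefore optimal in this class, up to a factor depending only on $d$. In the proof we magnify the rule around a point where it has few nodes. We then show that the limit is incompatible with the irrationality of $\vartheta$.

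### 7.2. Proof of the lower bound

We argue by contradiction and take $\delta=1$. Suppose that $\#\mathbb X_{n,1}\le\rho_0n$ along a subsequence, with $\rho_0<s/4$. Fix $\rho$ with
$$
2\rho_0<\rho<s/2.
$$
In this subsection, constants may depend on everything except $n$.

**Lemma 13.** *There is a positive measure $\mu$ on $\mathbb R$, with support $Y$, that has the following properties.*

1. *Its mass on intervals of length one is uniformly bounded, and $\mu([0,1])>0$.*
2. *$\#(Y\cap J)\le\rho|J|$ for every bounded interval $J\supseteq[0,1]$.*
3. *$\int(y^jB(y))'\,d\mu(y)=0$ for $0\le j<s$ and every B-spline $B$ of order $p$ on consecutive points of $\Xi$.*

*Proof.* Take $u=x_1^2/2-x_1^3/3$. It lies in $V_n$ and satisfies the boundary conditions. Let $K$ and $v\in V_n$ depend only on $x_1$, and put $e_n=u-u_n$. The discrete equation gives
$$
Q_n\big((Ku'v)'\big)=Q_n(K\nabla e_n\cdot\nabla v+e_nv).
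$$
By the upper bound on the weights and the equivalence of norms for polynomials on each element, the right-hand side is at most $C\|e_n\|_1\|v\|_1$ in absolute value. The left-hand side is $Q_{n,1}((Ku'v)')$ times a factor of at least $(2\Lambda)^{1-d}$.

Every $\sigma\in C_c^\infty(0,1)$ is a difference of two functions of the form $Ku'$, namely with $K=c+\sigma/u'$ and $K=c$ for a large constant $c$. Therefore
$$
|Q_{n,1}((\sigma v)')|\le C_\sigma n^{-s}\|v\|_1. \tag{19}
$$

Multiply the nodes and weights of $Q_{n,1}$ by $n$. Call a bounded open interval $J$ *crowded* if it contains more than $\rho|J|$ of the scaled nodes. Any compact subset of the union of the crowded intervals is covered by finitely many of them with overlap at most two. So this union has measure at most $2\rho_0n/\rho$.

With $c_0=(1-2\rho_0/\rho)/3>0$, we can thus choose a point of $[c_0n,(1-c_0)n]$ that lies in no crowded interval. Let $i_n$ be its integer part, and let $\mu_n$ be the measure with mass $n\omega(x)$ at $nx-i_n$ for each $x\in\mathbb X_{n,1}$.

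A subsequence of $(\mu_n)$ converges vaguely to a measure $\mu$. Property 1 follows from the bounds on the weights and the compactness of $[0,1]$. An open interval $J\supset[0,1]$ contains at most $\rho|J|$ atoms of each $\mu_n$, hence at most $\rho|J|$ points of $Y$. Enlarging an arbitrary interval slightly gives property 2.

For property 3, take $v(x)=B(nx-i_n)$. For large $n$, it lies in $V_n$, is supported in $[c_0/2,1-c_0/2]$, and satisfies $\|v\|_1\le Cn^{1/2}$. Apply (19) to fixed functions $\sigma$ that agree with $1,x,\dots,x^j$ on this interval. A linear combination with bounded coefficients gives
$$
n^{-j}\Big|\int(y^jB)'\,d\mu_n\Big|=\big|Q_{n,1}\big(((x-i_n/n)^jv)'\big)\big|\le Cn^{1/2-s}.
$$
Since $j\le s-1$ and $(y^jB)'$ is continuous with compact support, property 3 follows in the limit. ∎

Put $m=p+s-2$ and let $M$ be an $m$-fold antiderivative of $\mu$. By property 2, $M$ is a spline of order $m$ with simple knots in the locally finite set $Y$.

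**Lemma 14.** *There is a polynomial $\pi$ of degree at most $m$ such that $(M-\pi)^{(l)}$ is constant on $\Xi$ for each $0\le l<s$.*

*Proof.* Fix $A\in\mathbb Z$. For $0\le j<s$, let
$$
H_j(t)=\int_{[A,\infty)}\partial_y\big(y^j(t-y)_+^{p-1}\big)\,d\mu(y).
$$
By property 3, the divided difference of $H_j$ at any $p+1$ consecutive points of $\Xi\cap[A,\infty)$ vanishes. So $H_j$ agrees on this set with a polynomial of degree less than $p$. The binomial formula gives
$$
-(p-1+j)\int_{[A,\infty)}(t-y)_+^{p-2+j}\,d\mu(y)=\sum_{i=0}^j\binom ji(-1)^it^{j-i}H_i(t).
$$
Put $l=s-1-j$, so that $m-l=p-1+j$. For $t\ge A$, the left-hand side is a non-zero multiple of $M^{(l)}(t)$ plus a polynomial of degree less than $m-l$. As $A$ is arbitrary, $M^{(l)}$ agrees on all of $\Xi$ with a polynomial $\pi_l$ of degree at most $m-l$.

Now let $l\le s-2$, $k=m-l$ and $g=M^{(l)}-\pi_l$. The function $g$ vanishes on $\mathbb Z$. Hence, for $i\in\mathbb Z$,
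$$
[i,i,i+1,\dots,i+k-1]\,g=\pm\,g'(i)/(k-1)!.
$$
By Peano's formula, the left-hand side is the integral of a translate of one fixed B-spline against $g^{(k)}$. The measure $g^{(k)}$ is $\mu$ minus a constant multiple of Lebesgue measure. By property 1, $g'(i)=\pi_{l+1}(i)-\pi_l'(i)$ is therefore bounded in $i$. So the polynomial $\pi_{l+1}-\pi_l'$ is constant.

By induction, $\pi_l-\pi_0^{(l)}$ is constant for every $l<s$. We take $\pi=\pi_0$. ∎

We also need the classical bound on the zeros of a spline [19, Theorem 4.53]. Consider a spline of order $m$ on a compact interval, with $k$ simple interior knots, that vanishes on no subinterval. It has at most $m+k-1$ zeros. Here a point at which the derivatives of orders $0,\dots,l-1$ vanish, with $l\le m-1$, may be counted $l$ times.

*Proof of Theorem 12.* The set $Y\cap[0,1]$ is finite and non-empty. To any point of $[0,1]$ we can add $\vartheta$ or $\vartheta-1$ without leaving $[0,1]$. Since $\vartheta$ is irrational, repeating this step never returns to an earlier point. So there are $y_0\in Y\cap[0,1]$ and $\tau\in\{\vartheta,\vartheta-1\}$ with $y_0+\tau\in[0,1]\setminus Y$. Define
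$$
G(y)=(M-\pi)(y+\tau)-(M-\pi)(y).
$$
This is a spline of order $m$ with simple knots in $Y\cup(Y-\tau)$. As $\mathbb Z+\tau\subset\Xi$, Lemma 14 shows that $G$ has an $s$-fold zero at every integer.

Let $J$ be a compact interval containing $y_0$. Then $J\cup[0,1]$ and $(J+\tau)\cup[0,1]$ are intervals of length at most $|J|+1$. By property 2,
$$
\#\{\text{knots of }G\text{ in }J\}\le2\rho(|J|+1). \tag{20}
$$

The derivative $G^{(m-1)}$ jumps at $y_0$. So $G$ is non-zero on at least one polynomial piece adjacent to $y_0$. Let $J_0$ be the largest closed interval that contains this piece and has no subinterval on which $G$ vanishes. It contains $y_0$.

Suppose that $J_0$ is unbounded. For every compact interval $J$ with $y_0\in J\subset J_0$, the bound on the zeros and (20) give
$$
s(|J|-1)\le m-1+2\rho(|J|+1).
$$
This fails for long $J$, because $2\rho<s$.

Suppose that $J_0$ is bounded, with $k$ interior knots. Then $G$ vanishes just outside $J_0$. Both endpoints are therefore knots, and they are zeros of multiplicity $m-1$. The bound on the zeros gives
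$$
2(m-1)+s(|J_0|-1)\le m+k-1.
$$
Using $m=p+s-2$ and $p-1\ge s$, we obtain
$$
k+2\ge p-1+s|J_0|\ge s(|J_0|+1).
$$
This contradicts (20), again because $2\rho<s$. ∎

## 8. Conclusions

A degree-independent number of nodes per unknown is compatible with symmetry, unconditional stability and optimal convergence for pointwise elliptic problems. Theorem 12 shows that ordinary tensor-product rules with positive, evenly distributed weights cannot provide this on general knots. Projecting onto polynomials on macro-elements does. It matches the complexity of weighted quadrature, and it needs only new univariate tables and an additional Kronecker term in a sum factorization code. With a sampled stabilization, the cost of a product falls to $O(N\log^2p)$.

The matrix $\mathtt A$ is in general not the Gauss quadrature matrix. It couples all B-splines that are active on a common macro-element, so its band is wider by a constant factor. Theorem 11 counts exact arithmetic operations, and we make no claim about rounding errors in that algorithm or about the order at which it becomes faster than the basic method. Neither algorithm has been implemented for this article.
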